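# Sharp Talagrand inequalities for linear and concave Hawkes processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove Talagrand's convex distance inequality for subcritical multivariate Hawkes processes with nonnegative reproduction functions and with links that are linear, or nondecreasing, Lipschitz and concave. The reproduction functions need no support, moment or boundedness condition, and the constant depends neither on the baseline rates nor on the observation time. For a univariate linear process with branching ratio $p$, the constant in the exponent is $(1-\sqrt p)^2/4$. It is the best possible for every $p$ if the baseline may vary in time, and it is within a factor 4 of the best one for each stationary process. For the same class we obtain Talagrand's upper tail bound for suprema, with no logarithmic loss. A weighted deviation inequality remains valid with inhibition or non concave links, for processes started at a finite time.

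*Mathematics Subject Classification:* 60G55, 60E15.

*Key words and phrases:* Hawkes processes, convex distance, suprema of empirical processes, transport inequalities.

## Introduction

Hawkes (1971) introduced point processes in which each occurrence raises the rate of the later ones. Their non asymptotic study was started by Reynaud-Bouret & Roy (2006), whose stated goal was to reach the concentration inequalities on which penalized model selection rests. For independent variables, the central ones are the two inequalities of Talagrand (1995, 1996), for the convex distance and for suprema of empirical processes. Both hold for Poisson processes (Reynaud-Bouret 2003, Reitzner 2013, Bachmann & Peccati 2016). To our knowledge, neither has been available for Hawkes processes with constants free of the observation time $T$.

Reynaud-Bouret & Roy cut the process into almost independent pieces. For reproduction functions with bounded support, this gives Bernstein inequalities with an extra factor $\log T$. Such factors persist in the statistical work built on this method (Reynaud-Bouret & Schbath 2010, Hansen, Reynaud-Bouret & Rivoirard 2015, Duverger & Rousseau 2026). Regeneration avoids them for a single time average (Costa, Graham, Marsalle & Tran 2020; see also Graham 2021). Leblanc (2025) bounds exponential moments of counts. Flint, Privault & Torrisi (2019) prove functional inequalities on a finite horizon which cover some nonincreasing links. For suprema, one may apply the inequality of Adamczak (2008) to whole clusters or regeneration cycles, but the bound then involves the largest of them, whose size is of order $\log T$.

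We show that both of Talagrand's inequalities hold with a single explicit factor $K$. For a univariate linear process with branching ratio $p<1$, one has $K=1/(1-\sqrt p)$, and the first inequality reads

$$\mathbb P(N\in\mathcal A)\;\mathbb E\exp\left(\frac{(1-\sqrt p)^2}{4}\,d(N,\mathcal A)^2\right)\le 1 .$$

Here $N$ is observed on any bounded window, $\mathcal A$ is any measurable set of configurations and $d$ is the convex distance. For $p=0$ this is the Poisson inequality, with its usual constant.

The proof follows the transport method of Marton (1996), developed by Dembo (1997), Samson (2000) and Wintenberger (2015), and carried to Poisson processes by Gozlan, Herry & Peccati (2021). The theorems of Marton and Samson need a loss of memory that is uniform over all pasts, whereas a burst of points can make a Hawkes intensity arbitrarily large. We use two facts instead. The conditional probability that a point is lost in the coupling is bounded by a source term plus an *average* of the same probabilities at earlier points. Moreover, this averaging contracts sums over the process in expectation, even after a change of its law.

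### The model

A point is a pair $x=(t,j)$ made of a time and a type $j\in\{1,\dots,M\}$, and $dx$ is the product of the Lebesgue and counting measures. A configuration $\eta$ is a locally finite set of points with distinct times, which we identify with its counting measure. The reproduction functions $h_{ij}$ are real, integrable and zero on $(-\infty,0]$. We write $h(y,x)=h_{ij}(t-s)$ for $y=(s,i)$ and $x=(t,j)$. The Hawkes process $N$ has intensity $\Lambda(N,x)$, where

$$\Lambda(\eta,x)=\varphi_x\big(\xi(\eta,x)\big),\qquad \xi(\eta,x)=\sum_{y\in\eta}h(y,x). \tag{0.1}$$

The links $\varphi_x:\mathbb R\to\mathbb R_+$ are always nondecreasing, 1-Lipschitz and measurable in $x$, with $\sup_x\varphi_x(0)<\infty$. Another Lipschitz constant can be absorbed in $h$.

We always assume that the matrix $\Gamma=(\int|h_{ij}|)_{i,j}$ has spectral radius less than 1. Equivalently, the constant

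$$K=\sum_{n\ge0}\sqrt{p_n},\qquad\text{where}\quad p_n=\max_i\sum_j(\Gamma^n)_{ij}, \tag{0.2}$$

is finite. If $p_1<1$, then $K\le 1/(1-\sqrt{p_1})$ whatever the number of types. Equality holds if $M=1$, and we then write $p=p_1$.

We call the process *concave* if $h\ge0$ and all the $\varphi_x$ are concave on $\mathbb R_+$. This includes the *linear* process, for which $h\ge0$ and $\varphi_x(\xi)=\lambda(x)+\xi$ on $\mathbb R_+$. In the linear case, $p_n$ is the largest mean size of the $n$th generation in a cluster (Hawkes & Oakes 1974).

The process starts at a time $t_0$ with an empty past. It is obtained by keeping the atoms of a unit Poisson measure which fall under the graph of the intensity (Brémaud & Massoulié 1996).

In the concave case we also allow $t_0=-\infty$. The processes $N^{(k)}$ started at $-k$ and built on the same Poisson measure increase with $k$, and their mean intensities are uniformly bounded. We define $N$ as their union. This is the stationary process when the links do not depend on time. Almost surely,

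$$N^{(k)}=N\ \text{ on any bounded set for $k$ large},\qquad \Lambda(N^{(k)},\cdot)\uparrow\Lambda(N,\cdot). \tag{0.3}$$

### The convex distance

Let $W$ be a bounded measurable set of points and $N_W=N\cap W$. For a finite configuration $\eta\subset W$ and a nonempty measurable set $\mathcal A$ of such configurations, let

$$d(\eta,\mathcal A)=\sup\Big\{\inf_{\zeta\in\mathcal A}\sum_{x\in\eta\setminus\zeta}\alpha(x)\ :\ \alpha\ge0,\ \sum_{x\in\eta}\alpha(x)^2\le1\Big\}.$$

This is the definition of Reitzner (2013). The function $d(\cdot,\mathcal A)$ is universally measurable, which is enough for our purposes.

Section 1 couples two changes of law of the process and follows the propagation of their differences. Section 2 deduces the convex distance inequality and proves its optimality. Section 3 gives deviation inequalities, first for general functionals and then for suprema, and ends with examples.

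## 1 Study of one coupling

In this section $t_0$ is finite, $T>t_0$, and all integrals are over $S=[t_0,T]\times\{1,\dots,M\}$. Let $P$ be the law of $N\cap S$. The number of points has finite mean under $P$. A function of $(\eta,x)$ is called *predictable* if it is measurable and depends on $\eta$ only through the points strictly earlier than $x$.

### 1.1 Construction and entropy

Let $Q$ be a probability with a bounded density with respect to $P$. Its relative entropy is $\mathcal H(Q)=\mathbb E_Q\log(dQ/dP)$.

We use the following classical facts (Jacod 1975; Daley & Vere-Jones 2003, Sections 7.2 and 7.3). The law $Q$ has a predictable intensity $q$, which determines it. If $Y$ has law $Q$, then for every predictable $g\ge0$,

$$\mathbb E\sum_{x\in Y}g(Y,x)=\mathbb E\int g(Y,x)\,q(Y,x)\,dx. \tag{1.1}$$

Finally, almost surely,

$$\log\frac{dQ}{dP}(Y)=\sum_{x\in Y}\log\frac{q}{\Lambda}(Y,x)-\int (q-\Lambda)(Y,x)\,dx .$$

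Both $q$ and $\Lambda$ have finite expected integrals, and the negative part of $q\log(q/\Lambda)$ is at most $\Lambda$. So we may take expectations and use (1.1). Taylor's formula in $q$ then gives

$$\mathcal H(Q)=\mathbb E\int\Big(q\log\frac q\Lambda-q+\Lambda\Big)dx\ \ge\ \frac12\,\mathbb E\int\frac{(q-\Lambda)^2}{q\vee\Lambda}\,dx. \tag{1.2}$$

Let $Q'$ be a second law with bounded density, and let $q'$ be its intensity. Take three independent objects: a process $Y$ with law $Q$, whose successive points are $x_1,x_2,\dots$, a sequence $(U_k)$ of independent uniform variables on $[0,1]$, and a unit Poisson process $\Pi'$ on $S\times\mathbb R_+$. As in Brémaud & Massoulié (1996), set

$$\Pi=\big\{(x_k,U_k\,q(Y,x_k))\big\}_k\ \cup\ \big\{(x,z)\in\Pi':z>q(Y,x)\big\}.$$

The two parts have compensators $1_{z\le q}\,dx\,dz$ and $1_{z>q}\,dx\,dz$. Their sum is $dx\,dz$, so $\Pi$ is a unit Poisson process.

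Now build $X$ in chronological order, by keeping $x$ whenever $(x,z)\in\Pi$ and $z\le q'(X,x)$. Then $X$ has intensity $q'$, hence law $Q'$. From now on we abbreviate

$$q=q(Y,x),\quad \Lambda=\Lambda(Y,x),\quad q'=q'(X,x),\quad \Lambda'=\Lambda(X,x).$$

An expression $1\wedge(c/c')$ is taken to be 1 when $c'=0$.

Conditioning on $Y$ amounts to integrating over $(U_k)$ and $\Pi'$. The points of $X$ earlier than $x$ depend on $Y$ only through its points earlier than $x$. Therefore the conditional expectation given $Y$ of any nonnegative function of $(q,\Lambda,q',\Lambda')$ is a predictable function of $(Y,x)$. This applies to

$$a(x)=\mathbb E\big[1-1\wedge(q'/q)\mid Y\big],\qquad b(x)=\mathbb E\big[(q'-q)_+\mid Y\big].$$

**Proposition 1.1.** *Given $Y$, a point $x\in Y$ is missing from $X$ with probability $a(x)$, and $X\setminus Y$ has mean measure $b(x)\,dx$.*

*Proof.* The point $x_k$ belongs to $X$ if and only if $U_kq\le q'$. The variable $U_k$ is independent of $Y$ and of the points of $X$ earlier than $x_k$. This gives the first claim. The points of $X\setminus Y$ come from the atoms of $\Pi'$ with $q<z\le q'$. The second claim is thus the compensation formula for $\Pi'$, with $Y$ fixed. ∎

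### 1.2 Linear inequalities for the differences

Let $h^\pm$ be the positive and negative parts of $h$. Since the links are nondecreasing and 1-Lipschitz,

$$(\Lambda-\Lambda')_+\le\delta:=\sum_{y\in Y\setminus X}h^+(y,x)+\sum_{y\in X\setminus Y}h^-(y,x). \tag{1.3}$$

The same bound holds for $(\Lambda'-\Lambda)_+$ with $h^+$ and $h^-$ exchanged.

In the concave case there is also a relative bound. With $\xi=\xi(Y,x)$, we have $0\le\delta\le\xi$. If $\xi>0$, concavity and $\varphi_x(0)\ge0$ give

$$\Lambda'\ge\varphi_x(\xi-\delta)\ge(1-\delta/\xi)\,\Lambda .$$

Set $D=\Lambda\vee\xi$ in the concave case and $D=\Lambda$ otherwise, with $1/D=0$ if $D=0$. In both cases,

$$(\Lambda-\Lambda')_+\le\Lambda\,\delta/D. \tag{1.4}$$

This is a deterministic inequality, valid for any two finite configurations.

For pairs $f=(f_1,f_2)$ and $g=(g_1,g_2)$ of nonnegative functions on $S$, write

$$\langle f,g\rangle=\sum_{x\in Y}f_1(x)g_1(x)+\int f_2(x)g_2(x)\,dx,\qquad \mathbf 1=(1,1).$$

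Define a positive linear operator $L$ on such pairs by

$$(Lg)_1(x)=\frac1{D(x)}\Big(\sum_{y\in Y}h^+(y,x)g_1(y)+\int h^-(y,x)g_2(y)\,dy\Big),$$

$$(Lg)_2(x)=\sum_{y\in Y}h^-(y,x)g_1(y)+\int h^+(y,x)g_2(y)\,dy .$$

It depends on the configuration $Y$, but not on $Q$ or $Q'$. We also introduce

$$r_1=1\wedge\frac\Lambda q,\qquad r_2=1\wedge\frac{\Lambda'}\Lambda,\qquad r_3=1\wedge\frac{q'}{\Lambda'},$$

and the smaller operator $\widetilde Lg=\big(r_1(Lg)_1,\,(Lg)_2\big)$. The changes of law enter through three predictable source terms:

$$s_1=1-r_1,\qquad s_2=1-1\wedge\frac q\Lambda,\qquad s_3=\mathbb E\big[r_1r_2(1-r_3)\mid Y\big].$$

**Proposition 1.2.** *The sources satisfy*

$$\mathbb E\int(qs_1^2+\Lambda s_2^2)\,dx\le2\mathcal H(Q),\qquad \mathbb E\int qs_3^2\,dx\le2\mathcal H(Q'). \tag{1.5}$$

*Moreover, componentwise:*

1. *if $h\ge0$, then $(a,0)\le(s_1+s_3,0)+\widetilde L(a,0)$;*
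2. *if $Q'=P$, then $(a,b)\le(s_1,\Lambda s_2)+\widetilde L(a,b)$.*

*Proof.* We have

$$qr_1\le\Lambda,\qquad \Lambda r_2\le\Lambda',\qquad \Lambda'r_3\le q'. \tag{1.6}$$

The first bound in (1.5) is (1.2). By Jensen's inequality and (1.6),

$$\mathbb E\int qs_3^2\,dx\le\mathbb E\int q\,r_1r_2(1-r_3)^2dx\le\mathbb E\int\Lambda'(1-r_3)^2dx .$$

The last quantity is at most $2\mathcal H(Q')$, by (1.2) applied to $Q'$.

Next, (1.6) implies $1\wedge(q'/q)\ge r_1r_2r_3$. Since

$$1-r_1r_2r_3=(1-r_1)+r_1(1-r_2)+r_1r_2(1-r_3),$$

and $1-r_2\le\delta/D$ by (1.4), we get

$$a\le s_1+s_3+\frac{r_1}{D}\,\mathbb E[\delta\mid Y].$$

By Proposition 1.1, the last term is the first component of $\widetilde L(a,b)$. It does not involve $b$ when $h\ge0$, which proves the first claim.

If $Q'=P$, we take $q'=\Lambda'$, so that $s_3=0$. In addition,

$$(q'-q)_+\le(\Lambda-q)_++(\Lambda'-\Lambda)_+ .$$

The first term on the right is $\Lambda s_2$. By the counterpart of (1.3) and Proposition 1.1, the second has conditional expectation at most $(L(a,b))_2$. This proves the second claim. ∎

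### 1.3 Propagation of the differences

The solutions of these inequalities will be measured with the weights

$$(w,\overline\Lambda)=\frac1K\sum_{n\ge0}\sqrt{p_n}\;L^n(1,\Lambda), \tag{1.7}$$

which are functions of the configuration alone. Let $Gf(y)=\int|h(y,x)|f(x)\,dx$, and let $G^*$ be the adjoint of $G$. Note that $G^n1\le p_n$.

In the concave case, $h^-=0$ and $\sum_{y\in Y}h(y,x)\le D(x)$. Hence

$$w\le1,\qquad \overline\Lambda=\frac1K\sum_{n\ge0}\sqrt{p_n}\,(G^*)^n\Lambda. \tag{1.8}$$

**Proposition 1.3.** *Let $g$ and $(\sigma_1,\sigma_2)$ be nonnegative predictable pairs such that $\mathbb E\langle\mathbf 1,g\rangle<\infty$ and*

$$g\le(\sigma_1,\Lambda\sigma_2)+\widetilde Lg .$$

*Then for all nonnegative measurable functions $\alpha,\beta$ of $(Y,x)$, predictable or not,*

$$\mathbb E\langle(\alpha,\beta),g\rangle\le K\Big(\mathbb E\int(q\sigma_1^2+\Lambda\sigma_2^2)\,dx\Big)^{1/2}\Big(\mathbb E\big\langle(\alpha^2,\beta^2),(w,\overline\Lambda)\big\rangle\Big)^{1/2}.$$

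*Proof.* Let $e$ be a nonnegative predictable pair and let $f\ge0$ be deterministic. The pair $\widetilde Le$ is predictable, so (1.1) applies to its first component. Since $qr_1/D\le1$ and $h^++h^-=|h|$,

$$\begin{aligned}\mathbb E\langle(f,f),\widetilde Le\rangle&\le\mathbb E\int f(x)\Big(\sum_{y\in Y}|h(y,x)|e_1(y)+\int|h(y,x)|e_2(y)\,dy\Big)dx\\&=\mathbb E\langle(Gf,Gf),e\rangle .\end{aligned}$$

Iterating from $f=1$ gives

$$\mathbb E\langle\mathbf 1,\widetilde L^ne\rangle\le p_n\,\mathbb E\langle\mathbf 1,e\rangle. \tag{1.9}$$

In particular $\sum_k\langle\mathbf 1,\widetilde L^kg\rangle$ is almost surely finite. So the remainder $\widetilde L^kg$ vanishes in the limit when we iterate the assumption on $g$, and

$$\langle(\alpha,\beta),g\rangle\le\sum_{n\ge0}\big\langle(\alpha,\beta),\widetilde L^n(\sigma_1,\Lambda\sigma_2)\big\rangle .$$

For fixed $Y$, the $n$th term is a bilinear form in $(\alpha,\beta)$ and $(\sigma_1,\sigma_2)$ with a nonnegative kernel. By the Cauchy–Schwarz inequality and $\widetilde L\le L$, it is at most

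$$V_n^{1/2}\,\big\langle\mathbf 1,\widetilde L^n(\sigma_1^2,\Lambda\sigma_2^2)\big\rangle^{1/2},\qquad\text{where}\quad V_n=\big\langle(\alpha^2,\beta^2),L^n(1,\Lambda)\big\rangle .$$

Take expectations, and use Cauchy–Schwarz again, then (1.9) and (1.1). This yields

$$\mathbb E\langle(\alpha,\beta),g\rangle\le\Big(\mathbb E\int(q\sigma_1^2+\Lambda\sigma_2^2)\,dx\Big)^{1/2}\sum_{n\ge0}\sqrt{p_n}\,\sqrt{\mathbb EV_n}.$$

The numbers $\sqrt{p_n}/K$ sum to 1, so the concavity of the square root gives the result. ∎

## 2 Consequences for the convex distance

### 2.1 Transport and isoperimetry

For a concave process, the weight $w$ can be dropped. This gives an inequality of Marton's type.

**Proposition 2.1.** *Assume that the process is concave and that $t_0$ is finite. For all $Q,Q'$ with bounded densities with respect to $P$, the coupling of Section 1 satisfies*

$$\Big(\mathbb E\sum_{x\in Y}\mathbb P(x\notin X\mid Y)^2\Big)^{1/2}\le K\Big(\sqrt{2\mathcal H(Q)}+\sqrt{2\mathcal H(Q')}\Big).$$

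*Proof.* Call the left side $R$. It is finite, and $R^2=\mathbb E\sum_{x\in Y}a(x)^2$ by Proposition 1.1. By Proposition 1.2, we can apply Proposition 1.3 with $g=(\alpha,\beta)=(a,0)$ and $(\sigma_1,\sigma_2)=(s_1+s_3,0)$. As $w\le1$,

$$R^2\le KR\,\Big(\mathbb E\int q\,(s_1+s_3)^2dx\Big)^{1/2}.$$

Minkowski's inequality and (1.5) finish the proof. ∎

**Theorem 2.2.** *Let $N$ be a concave Hawkes process, with $t_0\ge-\infty$. For every bounded $W$ and every nonempty measurable $\mathcal A$,*

$$\mathbb P(N_W\in\mathcal A)\;\mathbb E\exp\left(\frac{d(N_W,\mathcal A)^2}{4K^2}\right)\le1. \tag{2.1}$$

*Proof.* First let $t_0$ be finite, and take $T$ later than all the times in $W$. We may assume that $\pi=\mathbb P(N_W\in\mathcal A)$ is positive. Let $Q'$ be $P$ conditioned on this event, so that $\mathcal H(Q')=\log(1/\pi)$.

Since $X_W\in\mathcal A$, every $\alpha$ allowed in the definition of $d(Y_W,\mathcal A)$ satisfies

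$$\inf_{\zeta\in\mathcal A}\sum_{x\in Y_W\setminus\zeta}\alpha(x)\le\sum_{x\in Y_W}\alpha(x)\,\mathbb P(x\notin X\mid Y)\le\Big(\sum_{x\in Y}a(x)^2\Big)^{1/2}.$$

Let $\Phi(\eta)=d(\eta\cap W,\mathcal A)^2/(4K^2)$. Proposition 2.1 and $(c+c')^2\le2c^2+2c'^2$ give

$$\mathbb E_Q\Phi\le\mathcal H(Q)+\log(1/\pi).$$

Choose $dQ/dP$ proportional to $e^{\Phi\wedge n}$. Then $\mathcal H(Q)=\mathbb E_Q(\Phi\wedge n)-\log\mathbb E_Pe^{\Phi\wedge n}$, and so $\mathbb E_Pe^{\Phi\wedge n}\le1/\pi$. Letting $n\to\infty$ proves (2.1).

For $t_0=-\infty$, apply the result to $N^{(k)}$, and use (0.3) and Fatou's lemma. ∎

### 2.2 Optimality

The square root in $1-\sqrt p$ came from the Cauchy–Schwarz inequality, but it cannot be removed. Nor can concavity simply be dropped.

Say that a family of processes *admits the constant* $c>0$ if

$$\mathbb P(N_W\in\mathcal A)\;\mathbb E\,e^{c\,d(N_W,\mathcal A)^2}$$

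is bounded uniformly over the family, over $W$ and over $\mathcal A$.

**Proposition 2.3.** *Let $0<p<1$.*

1. *The family of univariate linear processes with branching ratio $p$ admits no constant larger than $(1-\sqrt p)^2/4$.*
2. *A single stationary univariate linear process, with $\lambda>0$ and branching ratio $p$, admits no constant larger than $(1-p)^2/4$.*
3. *The family of bivariate processes with $h\ge0$, $p_1=p$, $p_2=0$ and links that need not be concave admits no constant at all.*

*Proof.* We begin with a general remark. Suppose that, along a sequence of processes and of functions $f\ge0$ supported by $W$, there are normalizations $\sigma$ such that $(\int f\,dN-\mathbb E\int f\,dN)/\sigma$ converges in law to a standard Gaussian variable $\mathcal N$. Suppose also that $\sigma^2/\int f^2dN\to\rho^2$ in probability.

For $r>0$, take $\mathcal A=\{\zeta:\int f\,d\zeta\le\mathbb E\int f\,dN-r\sigma\}$. On the event $\{\int f\,dN\ge\mathbb E\int f\,dN+r\sigma\}$, a weight $\alpha$ proportional to $f$ shows that

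$$d(N_W,\mathcal A)\ge\frac{2r\sigma}{(\int f^2dN)^{1/2}} .$$

If $c$ is admitted, $\mathbb P(\mathcal N>r)^2e^{4c\rho^2r^2}$ must therefore be bounded in $r$. This forces

$$c\le\frac1{4\rho^2}. \tag{2.2}$$

For the first claim, fix $n$ and let $\varepsilon=1/(n+2)$. Take a baseline of integer mass $m$ supported by $[0,\varepsilon]$, and take $h$ supported by $[1,1+\varepsilon]$. For $k\le n$, the points in $[k,k+1)$ are exactly those of generation $k$. Call their number $Z_k$. Let $f=p^{-k/2}$ on $[k,k+1)$ for $0\le k\le n$, and $f=0$ elsewhere.

The variables $\Delta_0=Z_0-m$ and $\Delta_j=Z_j-pZ_{j-1}$ are centered and orthogonal, with variances $mp^j$. Moreover,

$$\int f\,dN-\mathbb E\int f\,dN=\sum_{j=0}^n\Delta_j\,p^{-j/2}\sum_{i=0}^{n-j}p^{i/2},\qquad \mathbb E\int f^2dN=m(n+1).$$

Keeping the shape of the baseline fixed, the process is a sum of $m$ independent copies of the one with $m=1$. So the remark applies as $m\to\infty$, with

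$$\rho^2=\frac1{n+1}\sum_{j=0}^n\Big(\sum_{i=0}^jp^{i/2}\Big)^2 .$$

This tends to $(1-\sqrt p)^{-2}$ as $n\to\infty$, and (2.2) gives the claim.

For the second claim, take $f=1_{[0,T]}$, and let $N^c$ be the cluster of an ancestor at 0. Its size has moments of all orders, the first two being $(1-p)^{-1}$ and $(1-p)^{-3}$. The $j$th cumulant of $N([0,T])$ is

$$\lambda\int_{\mathbb R}\mathbb E\big[N^c([-s,T-s])^j\big]ds\le\lambda T\,\mathbb E|N^c|^j .$$

For $j=1$ it equals $\lambda T/(1-p)$. For $j=2$ it equals $\lambda\,\mathbb E\sum_{x,y\in N^c}(T-|x-y|)_+$, which is equivalent to $\lambda T/(1-p)^3$. The normalized cumulants of higher order tend to 0. So the remark applies as $T\to\infty$, with $\rho^2=(1-p)^{-2}$.

For the third claim, let the points of type 1 form a Poisson process of rate $m$ on $[0,1]$, and call their number $Z_1$. Let $h_{12}=\frac p2\,1_{(0,2]}$ be the only nonzero reproduction function. Give type 2 the link $(\xi-pm/2)_+$ during $(1,2]$, and the link 0 at other times.

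Given $Z_1$, the number $Z_2$ of points of type 2 is Poisson with mean $p(Z_1-m)_+/2$. The set $\mathcal A=\{Z_2=0\}$ has probability bounded away from 0, and $d(N,\mathcal A)^2\ge Z_2$. But $\mathbb P(Z_2\ge\sqrt m)$ is also bounded away from 0 as $m\to\infty$. Hence no $c>0$ is admitted. ∎

The bound in the second claim exceeds the constant of Theorem 2.2 by the factor $(1+\sqrt p)^2<4$. So in the stationary univariate linear case, the theorem has the right order near criticality for every reproduction function.

## 3 Applications of the coupling to deviation inequalities

### 3.1 Functionals with a slope

Let $F$ be a measurable function of the finite configurations in a bounded set $W$. We say that a pair $(\alpha,\beta)$ of nonnegative measurable functions is a *slope* of $F$ if, for all $\eta$ and $\zeta$,

$$F(\eta)-F(\zeta)\le\sum_{x\in\eta\setminus\zeta}\alpha(\eta,x)+\sum_{x\in\zeta\setminus\eta}\beta(\eta,x).$$

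As with the subgradient of a convex function, the coefficients may depend on $\eta$ but not on $\zeta$. For example:

- $\int f\,d\eta$ has slope $(f_+,f_-)$;
- a pair count $\sum_{x\ne y\in\eta}g(x,y)$, with $g\ge0$ symmetric, has slope $\alpha(\eta,x)=2\sum_{y\in\eta\setminus\{x\}}g(x,y)$ and $\beta=0$;
- a finite maximum of functionals has at $\eta$ the slope of a functional which attains the maximum at $\eta$.

We write $F$ for $F(N_W)$ and set

$$V=\sum_{x\in N_W}w(x)\,\alpha(N_W,x)^2+\int_W\beta(N_W,x)^2\,\overline\Lambda(x)\,dx, \tag{3.1}$$

where the weights (1.7) are computed on $N$. **In the concave case we replace $w$ by 1**, and $\overline\Lambda$ is given by (1.8), which also makes sense when $t_0=-\infty$.

Let $t_0$ be finite, let $F$ be integrable and take $Q'=P$. By Proposition 1.1, $\mathbb E[F(Y_W)-F(X_W)]\le\mathbb E\langle(\alpha,\beta),(a,b)\rangle$. Propositions 1.2 and 1.3 then give, for every $Q$ with bounded density,

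$$\mathbb E_QF-\mathbb E_PF\le K\sqrt{2\mathcal H(Q)\,\mathbb E_QV}. \tag{3.2}$$

**Theorem 3.1.** *Assume that $t_0$ is finite, or that the process is concave. Let $F$ be integrable, with slope $(\alpha,\beta)$. Then for all $z>0$,*

$$\mathbb E\exp\Big(z(F-\mathbb EF)-\frac{z^2K^2}2V\Big)\le1. \tag{3.3}$$

*Consequently, for all $u,v>0$,*

$$\mathbb P\big(F\ge\mathbb EF+K\sqrt{2vu}\ \text{ and }\ V\le v\big)\le e^{-u}. \tag{3.4}$$

*If the process is concave and $\beta=0$, then also*

$$\mathbb E\exp\big(-z(F-\mathbb EF)\big)\le\exp\Big(\frac{z^2K^2}2\,\mathbb EV\Big). \tag{3.5}$$

*Proof.* Suppose first that $F$ is bounded and $t_0$ is finite. The exponent $\Phi$ in (3.3) is then bounded above. By (3.2) and $cc'\le(c^2+c'^2)/2$, we have $\mathbb E_Q\Phi\le\mathcal H(Q)$. Choosing $dQ/dP$ proportional to $e^\Phi$ gives (3.3).

For (3.5), take $Q=P$ in Proposition 2.1. By the Cauchy–Schwarz inequality,

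$$\mathbb E_PF-\mathbb E_{Q'}F\le\mathbb E\sum_{x\in Y_W}\alpha(Y_W,x)\,a(x)\le K\sqrt{2\mathcal H(Q')\,\mathbb E_PV}.$$

Thus $z(\mathbb E_PF-\mathbb E_{Q'}F)\le\mathcal H(Q')+z^2K^2\,\mathbb E_PV/2$. Now choose $dQ'/dP$ proportional to $e^{-zF}$.

Next let $t_0=-\infty$, with $F$ still bounded. We may replace $\alpha$ by $\alpha\wedge2\|F\|_\infty$, which is still a slope and only decreases $V$. Apply the two inequalities to $N^{(k)}$. By (0.3), the corresponding values of $F$ and $V$ converge almost surely, and the means of $F$ converge. When $\beta=0$, the means of $V$ converge too, since these variables are dominated by $4\|F\|_\infty^2N(W)$. Fatou's lemma gives (3.3) and (3.5).

If $F$ is only integrable, its truncations $(F\wedge n)\vee(-n)$ have the same slope, and Fatou's lemma applies again. Finally, (3.4) follows from (3.3) by Markov's inequality with $z=\sqrt{2u/v}/K$. ∎

With finite $t_0$, inequalities (3.3) and (3.4) allow inhibition, as well as rectified or sigmoid links. The weights need not be bounded in that case, but they are controlled on average. Indeed, (1.9) with $Q=P$ gives

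$$\mathbb E\Big[\sum_{x\in N\cap S}w(x)+\int_S\overline\Lambda(x)\,dx\Big]\le2\,\big(\max_{n\ge0}p_n\big)\,\mathbb EN(S).$$

### 3.2 Suprema of linear statistics

For suprema, the random variance can be replaced by its mean. Let

$$B=1+\max_{n\ge1}p_n ,$$

so that $B\le2$ as soon as $p_1\le1$.

**Theorem 3.2.** *Let $N$ be a concave Hawkes process, with $t_0\ge-\infty$. Let $\mathcal F$ be a countable family of measurable functions with values in $[-1,1]$, all vanishing outside a bounded set $W$. Set*

$$Z=\sup_{f\in\mathcal F}\Big(\int f\,dN-\mathbb E\int f\,dN\Big),\qquad U=\sup_{f\in\mathcal F}\Big(\int f_+^2\,dN+\int f_-^2\,\overline\Lambda\,dx\Big),$$

*and $v=\mathbb EU$. Then for all $u>0$,*

$$\mathbb P\Big(Z>\mathbb EZ+K\sqrt{2vu}+2\sqrt B\,K^2u\Big)\le e^{-u}, \tag{3.6}$$

$$\mathbb P\Big(\sqrt U>\sqrt v+K\sqrt{2Bu}\Big)\le e^{-u}. \tag{3.7}$$

*Proof.* Assume first that $\mathcal F$ and $t_0$ are finite. The argument works with arbitrary constants in place of the centerings $\mathbb E\int f\,dN$.

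Let $g_f=K^{-1}\sum_n\sqrt{p_n}\,G^n(f_-^2)$. By (1.8),

$$U(\eta)=\max_{f\in\mathcal F}\Big(\sum_{y\in\eta}f_+(y)^2+\int g_f(x)\,\Lambda(\eta,x)\,dx\Big).$$

We regard $U$ as a function of the configuration in $S$. Let $f$ attain the maximum at $\eta$. By (1.4), $U$ has slope $(\alpha,0)$, with

$$\alpha(\eta,y)=f_+(y)^2+\int h(y,x)\,\frac{\Lambda(\eta,x)}{D(\eta,x)}\,g_f(x)\,dx .$$

Since $\Lambda\le D$, we have $\alpha\le1+Gg_f\le B$. Since $\xi\le D$, we have $\sum_{y\in\eta}\alpha(\eta,y)\le U(\eta)$. Hence $\sum_{y\in\eta}\alpha(\eta,y)^2\le BU(\eta)$.

Inequality (3.2) now reads $\mathbb E_QU-v\le K\sqrt{2B\,\mathcal H(Q)\,\mathbb E_QU}$. Solving this quadratic inequality gives

$$\sqrt{\mathbb E_QU}\le\sqrt v+K\sqrt{2B\,\mathcal H(Q)}. \tag{3.8}$$

The functional $Z$ has slope $(f_+,f_-)$, where $f$ now attains the maximum defining $Z$. Its variance term (3.1) is therefore at most $U$. By (3.2) and (3.8),

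$$\mathbb E_QZ-\mathbb EZ\le K\sqrt{2v\,\mathcal H(Q)}+2\sqrt B\,K^2\,\mathcal H(Q). \tag{3.9}$$

Suppose the event in (3.6) had probability larger than $e^{-u}$. Conditioning $P$ on it would give a law $Q$ with $\mathcal H(Q)<u$, which contradicts (3.9). In the same way, (3.8) implies (3.7).

For $t_0=-\infty$, apply the result to $N^{(k)}$, keeping the centering constants of $N$. By (0.3), the variables $U$ increase to their limit. The variables $Z$ converge almost surely and in mean, being dominated by $N(W)+\mathbb EN(W)$. Both bounds thus pass to the limit. A countable family is handled in the same way, through increasing finite subfamilies. ∎

Absolute values are covered by taking $\mathcal F\cup(-\mathcal F)$. The factor $v$ is an expected supremum, as in the original statement of Talagrand (1996). We do not claim a version with the supremum outside the expectation.

Both terms in (3.6) have the right size for univariate linear processes. The first example of Proposition 2.3, with $f$ divided by its maximum, shows that the coefficient $K$ of $\sqrt{2vu}$ cannot be reduced.

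As for the last term, suppose it could be replaced by $cu$, with $c$ depending only on $p$. Take a baseline supported by $[0,1]$ and $f=1_{[0,T]}$, and let $T\to\infty$. The size of a cluster would then have a finite Laplace transform on $[0,1/c)$. This transform is infinite beyond $p-\log p-1$ (Reynaud-Bouret & Roy 2006, Section 1.1). So $c\ge1/(p-\log p-1)$, which has the same order $(1-p)^{-2}$ as $K^2$ when $p\to1$.

### 3.3 Three examples

We first consider the largest number $F$ of points in a subinterval of length $A$ of $[0,T]$. Reynaud-Bouret & Roy control this quantity by a union bound. It has slope $(\alpha,0)$, where $\alpha$ is the indicator of an optimal interval, so that $\sum\alpha^2=F$. The next result shows that $\sqrt F$ has Gaussian tails around its mean, uniformly in $A$ and $T$.

**Proposition 3.3.** *Let $N$ be concave. Let $F\ge0$ be integrable, with a slope $(\alpha,0)$ such that $\sum_{x\in\eta}\alpha(\eta,x)^2\le F(\eta)$ for all $\eta$. Then for all $u>0$,*

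$$\mathbb P\Big(\big|\sqrt F-\mathbb E\sqrt F\big|\ge K\sqrt{2u}\Big)\le2e^{-u}.$$

*Proof.* If $F(\eta)>0$, then $\sqrt{F(\eta)}-\sqrt{F(\zeta)}\le(F(\eta)-F(\zeta))_+/\sqrt{F(\eta)}$. So $\sqrt F$ has slope $(\alpha/\sqrt F,0)$, taken to be 0 where $F=0$. For this slope $V\le1$, and we apply (3.4) and (3.5). ∎

In model selection, penalties are calibrated on chi-square type statistics (Reynaud-Bouret 2003). For linear Hawkes processes the bound has its Poisson form, multiplied by $K$.

**Proposition 3.4.** *Let $N$ be linear. Let $W_1,\dots,W_J$ be disjoint bounded measurable sets with $m_j=\mathbb EN(W_j)>0$, and let*

$$\chi^2=\sum_{j=1}^J\frac{(N(W_j)-m_j)^2}{m_j}.$$

*For every $\varepsilon>0$, there is an event $\Omega$ with $\mathbb P(\Omega^c)\le2\sum_j\exp\big(-\varepsilon^2m_j/(2BK^2)\big)$ such that, for all $u>0$,*

$$\mathbb P\Big(\Omega\cap\Big\{\chi\ge K\big(\sqrt J+(1+\varepsilon)\sqrt{2u}\big)\Big\}\Big)\le e^{-u}.$$

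*Proof.* Let $\Omega$ be the event on which $N(W_j)$ and $\int_{W_j}\overline\Lambda$ are at most $(1+\varepsilon)^2m_j$ for all $j$. The mean intensity $m$ satisfies $m=\lambda+G^*m$. Thus $(G^*)^nm\le m$ for all $n$, and $\mathbb E\overline\Lambda\le m$. The bound on $\mathbb P(\Omega^c)$ follows from (3.7), applied to each of the functions $\pm1_{W_j}$.

Letting $z\to0$ in (3.5) gives $\operatorname{Var}N(W_j)\le K^2m_j$. Hence $\mathbb E\chi\le K\sqrt J$.

Finally, $\chi$ is the maximum of $\int f\,dN-\mathbb E\int f\,dN$ over the functions $f=\sum_jc_j1_{W_j}/\sqrt{m_j}$ with $\sum_jc_j^2=1$. The maximizer provides a slope $(f_+,f_-)$, for which $V\le(1+\varepsilon)^2$ on $\Omega$. It remains to apply (3.4). ∎

We end with the time averages studied by Reynaud-Bouret & Roy. Let $\theta_s$ be the time shift and let $I_s=[s-A,s)\times\{1,\dots,M\}$.

**Proposition 3.5.** *Let $N$ be concave and stationary. Let $\mathcal F$ be a finite family of bounded nonnegative measurable functions of the points in $I_0$. Set*

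$$Z=\max_{f\in\mathcal F}\Big(\frac1T\int_0^Tf\circ\theta_s\,ds-\mathbb Ef\Big),$$

$$\widehat v=\max_{f\in\mathcal F}\ \frac AT\int_0^T(f\circ\theta_s)^2\Big(N(I_s)+\int_{I_s}\overline\Lambda\Big)ds .$$

*Then for all $u,v>0$,*

$$\mathbb P\Big(Z\ge\mathbb EZ+K\sqrt{\frac{2vu}T}\ \text{ and }\ \widehat v\le v\Big)\le e^{-u}.$$

*Proof.* Let $f$ attain the maximum defining $Z$ at $\eta$. The difference $f(\theta_s\eta)-f(\theta_s\zeta)$ vanishes if $\eta$ and $\zeta$ agree on $I_s$, and it is always at most $f(\theta_s\eta)$. So $Z$ has the slope

$$\alpha(\eta,x)=\beta(\eta,x)=\frac1T\int_0^T1_{x\in I_s}\,f(\theta_s\eta)\,ds .$$

By the Cauchy–Schwarz inequality, $\alpha(\eta,x)^2\le AT^{-2}\int_0^T1_{x\in I_s}f(\theta_s\eta)^2ds$. Hence $V\le\widehat v/T$, and (3.4) applies. ∎

For a single function $f$, one has $\mathbb EZ=0$, and the mean of $\widehat v$ does not depend on $T$. On the event $\{\widehat v\le v\}$, the upper deviations in the ergodic theorem are thus of order $\sqrt{u/T}$. There is no factor $\log T$, and the reproduction functions may have unbounded support and infinite first moment.
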